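# Almost sure coupling of the conditional quantile estimator for censored dependent observations with its iid counterpart

Claude

*Autonomous unpublished manuscript*

**Abstract** We study kernel estimators of a conditional distribution function and its quantiles under independent right censoring, for a stationary α-mixing sequence with $\alpha(k)=O(k^{-\gamma})$. The $d$-dimensional covariates have a positive continuous density and bounded pair densities, and the kernel is a compactly supported Lipschitz product kernel. If $\gamma>2$ and $a<(\gamma-1)/(\gamma+1)$, we construct one iid sample whose distribution estimator differs from the given one by $o((nh^d)^{-1/2})$ almost surely. The bound is uniform over compact sets of covariate values and of times before the end of follow-up, and over polynomially small bandwidths with $h^d\ge n^{-a}$. Both inequalities are necessary for this to hold for all such sequences. Under a positive Lipschitz joint density, the coupling extends to quantiles and gives the exact strong uniform rate with its constant. Thinning the data extends the range to $a<\gamma/(\gamma+1)$.

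**Keywords** Strong approximation · Strong uniform convergence · Censored data · α-mixing sequence · Conditional quantile estimator

## 1 Introduction

Lifetimes recorded in succession, on one patient or at one monitoring site, tend to be dependent as well as censored. Kernel estimators are often expected to be insensitive to the dependence, a principle called whitening by windowing (Hart 1996). We determine when this is true of the whole estimated surface, along almost every sample path.

Let $\zeta_i=(X_i,T_i,C_i)$, $i\ge1$, be a stationary sequence of copies of $(X,T,C)$. Here $X\in\mathbb R^d$ is a covariate. The lifetime $T\ge0$ and the censoring time $C\ge0$ have continuous distribution functions (dfs) $F$ and $G$, and $C$ is independent of $(X,T)$. We observe $X_i$, $Y_i=T_i\wedge C_i$ and $\delta_i=I(T_i\le C_i)$. The df of $Y_i$ is denoted by $H$. With the pairs $(Y_{(i)},\delta_{(i)})$ sorted by their first entry, the Kaplan–Meier estimator of $G$ is
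$$G_n(t)=1-\prod_{i:\,Y_{(i)}\le t}\Big(1-\frac{1-\delta_{(i)}}{n-i+1}\Big).$$
The targets are the conditional df $F(t|x)$ of $T$ and its quantiles $\xi_p(x)$.

For iid data, Ould-Saïd (2006) gave a strong uniform rate for the estimators studied below. Exact constants were found by Maillot and Viallon (2009) under censoring, and by Varron and Van Keilegom (2011) uniformly in the bandwidth for complete data.

Under α-mixing with $\alpha(k)=O(k^{-\gamma})$, Liang and de Uña-Álvarez (2011) obtained the strong uniform rate
$$\max\{(\ln\ln n/(nh^2))^{1/2},\,h^2\}$$
for both estimators. They assumed $d=1$, $\gamma>5$ and, up to logarithms, $h\gg n^{-(\gamma-5)/(2\gamma+2)}$. The stochastic order $(\ln n/(nh^d))^{1/2}$ is known for related estimators under sufficient conditions linking $h$ and $\gamma$. See Liebscher (2001), Hansen (2008) and, for censored regression, Guessoum and Ould-Saïd (2010).

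The result closest to ours is that of Neumann (1998), who coupled a density estimator with one computed from iid data. His error term is smaller than ours, but he assumed exponentially fast absolute regularity and bounded conditional densities given the past. Liu and Wu (2010) proved Gumbel limits for kernel estimators of causal time series. Cattaneo et al. (2024) gave Gaussian couplings in probability for local polynomial estimators with dependent data.

In this paper we replace the rate bound by an almost sure coupling with an iid sample, with an error of smaller order than the pointwise standard deviation. We find the exact range of mixing and bandwidth exponents in which this is always possible, and we pass the bandwidth threshold by thinning the data. We know of no published coupling of this kind under polynomial α-mixing, even without censoring. For σ-fields $\mathcal A,\mathcal B$, put
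$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|P(AB)-P(A)P(B)|,$$
and let $\alpha(k)=\sup_j\alpha(\sigma(\zeta_i,i\le j),\sigma(\zeta_i,i\ge j+k))$.

Section 2 defines the estimators and states the results, which are proved in Sect. 3. The Appendix contains the auxiliary lemmas.

Throughout, $\Omega$ is a compact subset of a bounded open set $U\subset\mathbb R^d$. We write $l$ for the density of $X$, $f(t|x)$ for the conditional density of $T$ when it exists, and $F_1(x,t)=F(t|x)l(x)$. Put
$$v=h^d,\qquad \kappa=\frac1{\gamma+1},\qquad \theta=\frac{\gamma-2}{4\gamma}.$$
The letter $c$ denotes positive constants that may vary, and $\tilde O(u_n)$ means $O(u_n(\ln n)^c)$. The probability space is enlarged by independent randomization when needed.

## 2 Estimators and main results

Fix $\tau>0$ with $H(\tau)<1$. The estimators are
$$F_{n,h}(t|x)=\frac{\sum_{i=1}^nK\big(\frac{x-X_i}h\big)\frac{\delta_iI(Y_i\le t)}{1-G_n(Y_i)}}{\sum_{i=1}^nK\big(\frac{x-X_i}h\big)},\qquad \xi_{pn,h}(x)=\inf\{t:F_{n,h}(t|x)\ge p\},$$
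where a ratio with zero denominator is read as zero. A star marks the same estimators computed from an iid sequence $\{\zeta_i^*\}$ with the law of $\zeta_1$. For centering we use
$$l_h(x)=\int K(u)l(x-hu)\,du,\qquad F_h(t|x)=\frac1{l_h(x)}\int K(u)F_1(x-hu,t)\,du.$$
Let $f_h(\cdot|x)$ and $\xi_{p,h}(x)$ be the derivative and the $p$-quantile of $F_h(\cdot|x)$.

Set $V_i=Y_i$ if $\delta_i=1$ and $Y_i\le\tau$, and $V_i=\tau+1$ otherwise. Let $\mu$ be the law of $Z_i=(X_i,V_i)$. For $t\le\tau$, the function $\psi_t(z)=I(z\le t)/(1-G(z))$ satisfies $E[\psi_t(V_1)|X_1]=F(t|X_1)$. Hence
$$g_{x,t,h}(y,z)=K\Big(\frac{x-y}h\Big)\{\psi_t(z)-F_h(t|x)\}$$
has $\mu$-mean zero.

By a *white noise sequence* we mean $W_n=\mathbb W_1+\dots+\mathbb W_n$, where the $\mathbb W_i$ are independent centered Gaussian processes on $L^2(\mu)$ with covariance $\int gg'd\mu$. Taking separable versions, define
$$B_{n,h}(x,t)=\frac{W_n(g_{x,t,h})}{\sqrt{nv}\;l_h(x)}.$$

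### 2.1 Strong approximation

We use the following assumptions.

- (A1) On $U$, $l$ is continuous and bounded away from $0$ and $\infty$. On $U\times U$, the pairs $(X_1,X_{1+j})$ have densities bounded uniformly in $j\ge1$.
- (A2) $K(u)=\prod_{j=1}^dK_j(u_j)$, each $K_j$ is Lipschitz with compact support, and $\int K=1$.
- (A3) $l$ is Lipschitz on $U$. On $U\times[0,\tau]$, $(X,T)$ has a Lipschitz density $f_1$ bounded away from zero. Also $0<p_1\le p_2<\min_{x\in\Omega}F(\tau|x)$.
- (A4) $\int uK(u)\,du=0$, and the functions $l$ and $F_1(\cdot,t)$, $t\le\tau$, have uniformly bounded second derivatives on $U$.

*Remark 1* Assumption (A1) concerns only the covariates, so autoregressions with $X_{i+1}=T_i$ are allowed. Assumption (A4) is used only for the bias.

**Theorem 1** *Let $\alpha(k)=O(k^{-\gamma})$ with $\gamma>2$, and suppose that (A1) and (A2) hold. Let*
$$0<a<\frac{\gamma-1}{\gamma+1},\qquad \beta=\frac16\Big(\frac{\gamma-1}{\gamma+1}-a\Big).$$
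*There exist $v_0>0$, a white noise sequence and an iid sequence $\{\zeta_i^*\}$ such that almost surely, uniformly in $x\in\Omega$, $0\le t\le\tau$ and $n^{-a}\le v\le v_0$,*
$$\sqrt{nv}\,\{F_{n,h}(t|x)-F_h(t|x)\}=B_{n,h}(x,t)+\tilde O(n^{-\beta}+v^\theta),\tag{1}$$
$$\sqrt{nv}\,\{F_{n,h}(t|x)-F^*_{n,h}(t|x)\}=\tilde O(n^{-\beta}+v^\theta).\tag{2}$$
*If (A4) also holds, then, with the same uniformity,*
$$F_{n,h}(t|x)-F(t|x)=O\Big(\Big(\frac{\ln n}{nh^d}\Big)^{1/2}+h^2\Big)\quad a.s.\tag{3}$$

**Theorem 2** *Add (A3) to the assumptions of (1) and (2), and take $v_0$ small enough. Then almost surely, uniformly in $x\in\Omega$, $p_1\le p\le p_2$ and $n^{-a}\le v\le v_0$,*
$$\sqrt{nv}\,\{\xi_{pn,h}(x)-\xi_{p,h}(x)\}=-\frac{B_{n,h}(x,\xi_{p,h}(x))}{f_h(\xi_{p,h}(x)|x)}+\tilde O(n^{-\beta}+v^\theta),\tag{4}$$
$$\sqrt{nv}\,\{\xi_{pn,h}(x)-\xi^*_{pn,h}(x)\}=\tilde O(n^{-\beta}+v^\theta).\tag{5}$$

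*Remark 2* Relation (3) holds under the hypotheses of Theorem 1 of Liang and de Uña-Álvarez (2011). They bound the pair densities only near the diagonal, but (3) can be applied to finitely many small pieces of $\Omega$. Their stochastic term $(\ln\ln n/(nh^2))^{1/2}$ thus becomes $(\ln n/(nh))^{1/2}$, and their inversion argument carries this to their Theorem 2. For $d=1$ and $h=n^{-1/5}$ they need $\gamma>9$, whereas we need $\gamma>2$.

### 2.2 Exact rate and limit laws

Put
$$\sigma^2(x,t)=\frac{\|K\|_2^2}{l(x)}\Big\{\int_0^t\frac{f(z|x)\,dz}{1-G(z)}-F^2(t|x)\Big\},\qquad s_p(x)=\frac{\sigma(x,\xi_p(x))}{f(\xi_p(x)|x)}.$$

**Corollary 1** *Under the assumptions of Theorem 2, let $\Omega$ be the closure of its interior and $0<a'\le a$. Almost surely, uniformly in $n^{-a}\le v\le n^{-a'}$,*
$$\Big(\frac{nv}{2\ln(1/v)}\Big)^{1/2}\sup_{x,t}|F_{n,h}(t|x)-F_h(t|x)|\to\max_{x,t}\sigma(x,t),$$
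$$\Big(\frac{nv}{2\ln(1/v)}\Big)^{1/2}\sup_{x,p}|\xi_{pn,h}(x)-\xi_{p,h}(x)|\to\max_{x,p}s_p(x),$$
*where $x\in\Omega$, $t\in[0,\tau]$ and $p\in[p_1,p_2]$.*

**Corollary 2** *Under the assumptions of Theorem 2 and (A4), fix $p\in[p_1,p_2]$. Let $h=h_n$ satisfy $h^d\ge n^{-a}$ and $nh^{d+4}\ln n\to0$. Then, for $x\in\Omega$,*
$$\sqrt{nv}\,(\xi_{pn,h}(x)-\xi_p(x))\xrightarrow{\mathcal D}N(0,s_p^2(x)).$$
*If $d=1$, $\Omega=[0,1]$ and $u_n=(2\ln(1/h))^{1/2}$, then for every real $z$,*
$$P\Big(u_n\Big\{\sup_{x\in\Omega}\frac{\sqrt{nh}\,|\xi_{pn,h}(x)-\xi_p(x)|}{s_p(x)}-u_n\Big\}-\ln\frac{\|K'\|_2}{2\pi\|K\|_2}\le z\Big)\to e^{-2e^{-z}}.$$

*Remark 3* The variance in Theorem 3 of Liang and de Uña-Álvarez (2011) omits the term $-F^2(\xi_p(x)|x)=-p^2$, and so gives $p$ instead of the classical factor $p(1-p)$ when there is no censoring. The missing term comes from the fluctuation of the denominator of $F_{n,h}$, which is dropped in Step 3 of their proof.

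### 2.3 Necessity of the conditions, and thinning

We say that $\{\zeta_i\}$ has property $(\mathrm P_a)$ if an iid sequence $\{\zeta_i^*\}$ can be constructed so that, for every $a'\in(0,a)$,
$$\sup_{n^{-a}\le v\le n^{-a'}}\ \sup_{x\in\Omega,\,t\le\tau}\sqrt{nv}\,|F_{n,h}(t|x)-F^*_{n,h}(t|x)|\to0\quad a.s.$$

**Theorem 3** *Let $\gamma>0$, $0<a<1$, $U=(0,1)^d$, $\Omega=[1/4,3/4]^d$ and $\tau=3/4$, and assume (A2). Property $(\mathrm P_a)$ holds for all sequences satisfying (A1) and $\alpha(k)=O(k^{-\gamma})$ if and only if*
$$\gamma>2\quad\text{and}\quad a<\frac{\gamma-1}{\gamma+1}.$$
*If $\gamma>2$ and $a>(\gamma-1)/(\gamma+1)$, then for one such sequence, almost surely, $F_{n,h}-F_h$ is not even $O((\ln n/(nv))^{1/2})$ uniformly in $x$, $t$ and $n^{-a}\le v\le n^{-1/3}$.*

The obstruction at small bandwidths is a long run of nearly equal covariates, and such runs are visible in the data. Let $\gamma>2$ and $1/3<a<\gamma/(\gamma+1)$, and now take
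$$\beta=\min\Big\{\frac{1-\kappa-a}6,\ \frac{1/3-\kappa}4\Big\}.\tag{6}$$
For $N<i\le2N$, with $N$ a power of two, put $m=\lceil N^\kappa\rceil$ and $\Lambda=N^{1-\kappa-6\beta}$. Set $w_i=1$ if, for every $s\ge0$, at most $\Lambda s^d$ of the points $X_{i-m},\dots,X_{i-1}$ lie in $U$ within sup-distance $s$ of $X_i$. Otherwise set $w_i=0$, and let $w_1=1$.

Define $\hat F_{n,h}$ by inserting $w_i$ in both sums of $F_{n,h}$, leaving $G_n$ unchanged. Let $\hat\xi_{pn,h}$ be its $p$-quantile.

**Theorem 4** *Let $\alpha(k)=O(k^{-\gamma})$ with $\gamma>2$, let $1/3<a<\gamma/(\gamma+1)$, and define $\beta$ by (6). Under (A1) and (A2) there is a construction for which (1) and (2) hold with $\hat F_{n,h}$ in place of $F_{n,h}$, uniformly in $n^{-a}\le v\le n^{-1/3}$. The starred estimators are not thinned. If (A3) also holds, then so do (4) and (5) for $\hat\xi_{pn,h}$. If moreover $\Omega$ is the closure of its interior, the limits of Corollary 1 hold for the thinned estimators on this range.*

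*Remark 4* The thinning rule requires a known lower bound for the mixing exponent. We do not claim that the error exponents $\beta$ and $\theta$, or the limit $\gamma/(\gamma+1)$ in Theorem 4, are optimal.

## 3 Proof of main results

Let $\mathcal R$ be the class of sets $R=(A\cap U)\times J$, where $A$ is a product of $d$ intervals and $J$ is an interval. Write $|R|$ for the volume of $A\cap U$, so that $\mu(R)\le c|R|$. We identify sets with their indicators and put
$$\nu_n(g)=\sum_{i\le n}\{g(Z_i)-Eg(Z_i)\}.$$
An event is called *likely* if its complement has probability $O(n^{-c})$. For polynomially many centered Gaussian variables, it is likely that each is at most $c\sqrt{\ln n}$ times its standard deviation in absolute value. We use this without comment.

**Proposition 1** *Assume (A1) and $\alpha(k)=O(k^{-\gamma})$ with $\gamma>2$, and let $0<\beta<1/6$. There is a white noise sequence such that almost surely, uniformly in $R\in\mathcal R$,*
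$$\nu_n(R)-W_n(R)=\tilde O\big(n^{\kappa+2\beta}+\sqrt{n|R|}\,(n^{-\beta}+|R|^\theta)\big).\tag{7}$$

*Proof* *Step 1. Reduction to one epoch.* Let $n$ be a large power of two and $\Xi=(\zeta_1,\dots,\zeta_n)$. We shall construct $(\mathbb W_i)_{n<i\le2n}$ from $\zeta_1,\dots,\zeta_{2n}$ and fresh randomization, with two properties:

- it is independent of $\Xi$;
- it is likely that the sums over $n<i\le n'$ obey the bound (7) for all $n'\le2n$ and all $R$.

The earlier $\mathbb W_i$ are functions of $\Xi$ and of earlier randomization, so all the $\mathbb W_i$ are independent. The Borel–Cantelli lemma and a geometric summation over the epochs $(n,2n]$ then give (7).

*Step 2. Discretization.* Cover $U$ by a grid of mesh $1/n$. Split the range of $V_1$ into $\{\tau+1\}$ and $n$ intervals of probability at most $1/n$. Each $R$ lies between grid sets $R^-\subset R\subset R^+$ with
$$\mu(R^+\setminus R^-)\le c/n,\qquad |R^+|\le|R|+c/n.$$
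By monotonicity, the centered count of $R$ lies between those of $R^-$ and $R^+$, up to $O(1)$. By Lemma 3, it is likely that the corresponding Gaussian sums differ by $O(\sqrt{\ln n})$. Hence it suffices to treat grid sets.

*Step 3. Blocks.* Put $m=\lceil n^\kappa\rceil$, $q=2m$ and $b=\lceil n^{2\beta}\rceil q$. Divide the epoch into $r=\lfloor n/(b+q)\rfloor$ periods and a remainder. Each period consists of a gap of length $q$ followed by a block of length $b$. Then
$$r\alpha(m)=O(n^{-2\beta}),\qquad rq\le n^{1-2\beta}.$$

Let $\nu^k$ be the centered counting measure, on the grid, of the observations in block $k$ with $X_i\in U$. Lemma 6 with $\omega=2b$ gives independent Gaussian measures $\Gamma^k$ with the covariance of $\nu^k$. They are independent of $\Xi$, and it is likely that
$$\max_{j\le r}\max_R\Big|\sum_{k\le j}(\nu^k-\Gamma^k)(R)\Big|=\tilde O(b).\tag{8}$$

By (A1), the count of $R$ in one gap has variance at most
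$$cq\Big(|R|+\sum_{k\ge1}\min(|R|^2,k^{-\gamma})\Big)\le cq|R|.$$
Lemma 6 applied to the gaps shows that their cumulative centered counts are likely to be $\tilde O(q+\sqrt{n|R|}\,n^{-\beta})$. An incomplete period contributes at most $b+q$. The $\mathbb W_i(R)$ in the gaps and in an incomplete period have total variance at most $c(rq+b)|R|$. All these terms are within (7).

*Step 4. Removal of the serial covariances.* It remains to couple $\Gamma^k$ with the sum $W^k$ of the $\mathbb W_i$ over block $k$.

Let $\mathcal J$ be the family of dyadic unions of cells in the $V$-grid. Each point belongs to at most $L=O(\ln n)$ of them. Let $\mathcal H$ be the finite-dimensional space of functions $g:U\to\mathbb R^{\mathcal J}$ that are constant on grid cells, with inner product $\int_Ug\cdot g'\,dx$. Put
$$\tilde g(x,z)=I(x\in U)\sum_{J\ni z}g_J(x),$$
so that $|\tilde g(x,z)|\le\sqrt L\,|g(x)|$. Define a symmetric operator $\Delta$ on $\mathcal H$ by
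$$\langle\Delta g,g'\rangle=b^{-1}\mathrm{Cov}(\nu^1(\tilde g),\nu^1(\tilde g'))-\int\tilde g\tilde g'\,d\mu .$$

Consider a grid set $R=(A\cap U)\times J$ with $J\in\mathcal J$. Let $g$ have $J$-th coordinate $I_{A\cap U}$ and all other coordinates zero. Then $\tilde g=I_R$, $\|g\|^2=|R|$, and
$$\Delta g=\sum_{|k|<b}(1-|k|/b)\,u_k.$$
Here $\langle u_0,g'\rangle=-\mu(R)\int\tilde g'd\mu$, and $\langle u_k,g'\rangle=\mathrm{Cov}(I_R(Z_i),\tilde g'(Z_{i+k}))$ for $k\ne0$.

By (A1), $|\langle u_k,g'\rangle|\le c\sqrt L\,|R|\int|g'|\,dx$ for all $g'$. Hence $\sup|u_k|\le c\sqrt L\,|R|$. For $k\neq0$, Lemma 1 also gives
$$\|u_k\|^2=\langle u_k,u_k\rangle\le10\sqrt L\,\alpha(|k|)\sup|u_k|\le cL|R|\,|k|^{-\gamma}.$$
Since $\gamma>2$,
$$\|\Delta g\|\le c\sqrt{L|R|}\sum_{k\ge1}\min(|R|,k^{-\gamma})^{1/2}\le c\sqrt L\,|R|^{1-1/\gamma}.$$
Let $\Delta_+$ and $\Delta_-$ be the positive and negative parts of $\Delta$. Then
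$$\langle\Delta_\pm g,g\rangle\le\|\Delta g\|\,\|g\|\le c\sqrt L\,|R|^{1+2\theta}.\tag{9}$$

Let $N^k_\pm$ denote centered Gaussian linear forms on $\mathcal H$ with covariances $b\Delta_\pm$. With independent summands, the forms
$$g\mapsto\Gamma^k(\tilde g)+N_-^k(g)\qquad\text{and}\qquad g\mapsto W^k(\tilde g)+N_+^k(g)$$
have the same covariance, hence the same law. Draw the $N^k_-$ independently of everything else. Then draw $(\mathbb W_i)$ and $(N_+^k)$ from their conditional law given that the second forms equal the first, for all $k$. The result is independent of $\Xi$, and
$$\sum_{k\le j}(\Gamma^k-W^k)(R)=\sum_{k\le j}N_+^k(g)-\sum_{k\le j}N_-^k(g).$$
By (9), both sums on the right are Gaussian with variance $\tilde O(n|R|^{1+2\theta})$. Every grid set is a disjoint union of $O(\ln n)$ sets of this type with the same $A$. Together with Step 3, this proves (7). □

*Proof of Theorem 1* Choose $v_0$ so small that the kernel windows around $\Omega$ lie in $U$ and $l_h\ge c$ on $\Omega$.

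The function $g_{x,t,h}$ is a product of $d+1$ univariate functions whose suprema and variations are uniformly bounded. Write each factor, on its window, as a difference of nonnegative monotone functions, and integrate over their level sets. This represents $g_{x,t,h}$ as a signed mixture, of bounded total mass, of sets $R\in\mathcal R$ inside the window. These sets have $|R|\le cv$.

The choice of $\beta$ gives $n^{\kappa+2\beta}\le\sqrt{nv}\,n^{-\beta}$. So (7) yields
$$\nu_n(g_{x,t,h})=W_n(g_{x,t,h})+\tilde O\big(\sqrt{nv}\,(n^{-\beta}+v^\theta)\big).\tag{10}$$
This holds first on a countable dense set of indices, and then everywhere by continuity in $(x,h)$ and right continuity in $t$.

Since $K$ is Lipschitz and $\psi_t$ is monotone in $t$, Lemma 3 applies in each epoch. It gives $B_{n,h}=O(\sqrt{\ln n})$ and, with (7), $\nu_n(R)=\tilde O(\sqrt{nv})$ for sets inside a window. Thus each window contains $O(nv)$ observations, and
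$$l_{n,h}(x):=\frac1{nv}\sum_{i\le n}K\Big(\frac{x-X_i}h\Big)=l_h(x)+\tilde O((nv)^{-1/2}).$$
By Lemma 7,
$$nv\,l_{n,h}(x)\{F_{n,h}(t|x)-F_h(t|x)\}=\nu_n(g_{x,t,h})+\tilde O(v\sqrt n).$$
These relations and (10) prove (1), because $(nv)^{-1/2}\le n^{-\beta}$ and $v^{1/2}\le cv^\theta$.

Applying (1) to an iid sequence produces a joint law for $\{\zeta_i^*\}$ and a white noise sequence. Draw $\{\zeta_i^*\}$ from its conditional law given the white noise already constructed. Then (1) holds for both samples with the same $B_{n,h}$, which gives (2).

Under (A4), Taylor's formula gives $F_h-F=O(h^2)$. Fix $0<a'<d/(d+4)$. If $v\le n^{-a'}$, the remainder in (1) tends to zero. If $v>n^{-a'}$, then $\tilde O((nv)^{-1/2})=o(h^2)$. In both cases (3) follows. □

*Proof of Theorem 2* For small $v_0$, the functions $f_h(\cdot|x)=f(\cdot|x)+O(h)$ are uniformly Lipschitz and bounded away from zero. Also $\xi=\xi_{p,h}(x)$ stays in a compact subset of $(0,\tau)$.

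Put $s=\sqrt{nv}$. By (1), there is a power $\lambda_n$ of $\ln n$ with $s\sup|F_{n,h}-F_h|=o(\lambda_n)$. Eventually, therefore, $F_{n,h}(t|x)<p$ for all $t\le\xi-\lambda_n/s$, while $F_{n,h}(\xi+\lambda_n/s\,|x)>p$.

The standard deviation of $B_{n,h}(x,t)-B_{n,h}(x,t')$ is at most $c|t-t'|^{1/2}$. By (1) and Lemma 3, uniformly in $|u|\le2\lambda_n$,
$$s\{F_{n,h}(\xi+u/s\,|x)-p\}=uf_h(\xi|x)+B_{n,h}(x,\xi)+\tilde O(n^{-\beta}+v^\theta+s^{-1/2}).$$
Here $s^{-1/2}\le n^{-(1-a)/4}\le n^{-\beta}$. The infimum of the $u$ for which the left side is nonnegative is $s(\xi_{pn,h}(x)-\xi)$, so (4) follows. Subtracting the same expansion for the iid sample gives (5). □

*Proof of Corollary 1* By (1) it suffices to study $B_{n,h}$, whose variance tends to $\sigma^2(x,t)$ uniformly. Let $\bar\sigma=\max\sigma$ and $0<\epsilon<1/2$.

For $2^j<n\le2^{j+1}$, take a net with relative mesh $1/j$ in $n$ and $h$, mesh $h/j$ in $x$, and mesh $1/j$ in $t$. Moving an index by one mesh changes $B_{n,h}(x,t)$ by $o(1)$ in $L^2$. By Lemma 3, the change is almost surely $o(\sqrt j)$ uniformly, whereas $\ln(1/v)\asymp j$.

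The net has $O(j^3)$ pairs $(n,h)$, each with $O(j^{d+1}/v)$ points $(x,t)$. For one pair, the maximum of $|B_{n,h}|$ over these points exceeds $(1+\epsilon)\bar\sigma\sqrt{2\ln(1/v)}$ with probability $O(j^{d+1}v^\epsilon)$.

For the lower bound, choose $t_0$ and a closed ball in $\Omega$ on which $\sigma(\cdot,t_0)>(1-\epsilon)\bar\sigma$. The ball contains at least $c/v$ points with disjoint windows, and the values of $B_{n,h}(\cdot,t_0)$ there are independent. The probability that all are below $(1-2\epsilon)\bar\sigma\sqrt{2\ln(1/v)}$ is at most $\exp(-v^{-c})$.

Both probabilities are summable over the pairs and over $j$, which proves the first limit. The same argument applies to the Gaussian term in (4), with $p$ in place of $t$. □

*Proof of Corollary 2* By (A3) and (A4), $\xi_{p,h}-\xi_p=O(h^2)$. So the normalized bias and the remainder in (4) are $o(1/\sqrt{\ln n})$, and the normal limit follows.

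For $d=1$ and $y$ near $\Omega$, put
$$g(y,z)=\frac{\psi_{\xi_p(y)}(z)-p}{l(y)\sigma(y,\xi_p(y))},\qquad S(x)=\frac1{\sqrt{nh}}W_n\Big(K\Big(\frac{x-\cdot}h\Big)g\Big).$$
Since $l(y)E[g^2(Z_1)|X_1=y]=\|K\|_2^{-2}$, the process $S(hu)$, $0\le u\le1/h$, is stationary. Its covariance is
$$\|K\|_2^{-2}\int K(y)K(y+u)\,dy=1-\frac{\|K'\|_2^2}{2\|K\|_2^2}u^2+o(u^2),$$
and has compact support. For such a process, $\sup|S|$ has the stated Gumbel limit (Bickel and Rosenblatt 1973, Appendix A).

By (A3), $\xi_p(y)$ and $\sigma(y,\xi_p(y))$ are Lipschitz, and the latter is positive. Hence the Gaussian term in (4), divided by $s_p(x)$, differs from $-S(x)$ by a variable of variance $O(h)$. By Lemma 3 this difference is uniformly $O_P(\sqrt{h\ln n})=o_P(1/u_n)$. □

*Proof of Theorem 3* Sufficiency is Theorem 1. For necessity we use long excursions, a device that goes back to Davydov (1973).

Take mutually independent iid sequences indexed by $\mathbb Z$:

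- integer durations $D_s\ge1$ with finite mean and $P(D_0=1)>0$;
- fair coins $e_s\in\{0,1\}$;
- uniform variables $\Theta_s,\upsilon_i$ on $[0,1]^d$, $\upsilon_i'$ on $[0,1]$ and $C_i$ on $[2,3]$.

Put
$$\varsigma(i)=\min\{s\le i:s+D_s>i\},\qquad T_i=(e_{\varsigma(i)}+\upsilon_i')/2.$$
Below, $X_i$ is a function of $(D_{\varsigma(i)},\Theta_{\varsigma(i)},\upsilon_i)$ and is uniform on $[0,1]^d$. Thus $F_h(t|x)=t$ for small $h$, and no observation is censored.

Resample all variables with index at most $0$. This leaves $(\zeta_i)_{i\ge k}$ unchanged unless $s+D_s>k$ for some $s\le0$ in one of the two copies. Hence
$$\alpha(k)\le2E(D_0-k)^+.\tag{11}$$

Call $s$ *free* if $\varsigma(s)=s$. This event depends only on earlier durations, and it implies $\varsigma(i)=s$ for $s\le i<s+D_s$. By the ergodic theorem, the free indices have density $\prod_{j\ge1}P(D_0\le j)>0$. Finally, fix $u_0$ with $K(u_0)>0$.

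*Step 1. The bandwidth condition.* Let $\gamma>2$ and $a^*=(\gamma-1)/(\gamma+1)=1-2\kappa$. Take $P(D_0\ge j)=j^{-1-\gamma}$, put $\gamma'=\gamma-1/2$, and let
$$X_i=\Theta_{\varsigma(i)}+D_{\varsigma(i)}^{-\gamma'/d}\,\upsilon_i\pmod 1.$$
By (11), $\alpha(k)=O(k^{-\gamma})$. Given the durations, two covariates $X_i,X_j$ are independent and uniform if $\varsigma(i)\ne\varsigma(j)$. Otherwise their joint density is at most $D_{\varsigma(i)}^{\gamma'}$. Assumption (A1) holds because
$$ED_{\varsigma(i)}^{\gamma'}\le\sum_{s\le i}E\big[D_s^{\gamma'}I(D_s>i-s)\big]=ED_0^{1+\gamma'}<\infty.$$

Consider the event that $n+1$ is free, $D_{n+1}\ge\lceil n^\kappa\rceil$, $e_{n+1}=0$ and $\Theta_{n+1}\in[1/3,2/3]^d$. Its probability given the variables of index at most $n$ is at least $cn^{-1}I(n+1\text{ is free})$. These bounds have infinite sum almost surely. By the conditional Borel–Cantelli lemma, the event occurs infinitely often.

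Let $a^*\le a_1<a^*+\kappa/2$. For such an $n$, put
$$n'=n+\lceil n^\kappa\rceil,\qquad v=n^{-a_1},\qquad x=\Theta_{n+1}+hu_0.$$
Since $a_1<\kappa\gamma'$, for $n<i\le n'$ we have $K((x-X_i)/h)=K(u_0)+o(1)$. Also $T_i\le1/2$ for these $i$.

As $nv>n^{3\kappa/2}$, Proposition 1 with $\beta=\kappa/8$ shows that the centered counts in windows are $o(nv)$. So $l_{n',h}\to1$ and $F_{n,h}(1/2|x)\to1/2$ uniformly. Therefore
$$F_{n',h}(\tfrac12|x)-F_{n,h}(\tfrac12|x)=\frac{1-F_{n,h}(\frac12|x)}{n'v\,l_{n',h}(x)}\sum_{n<i\le n'}K\Big(\frac{x-X_i}h\Big)\ge\frac{c\,n^{(a_1-a^*)/2}}{\sqrt{nv}}.$$

For iid data, the same difference is uniformly $o((nv)^{-1/2})$ almost surely. This follows from (1), used with a large mixing exponent, and Lemma 3. Taking $a_1=a^*$ excludes $(\mathrm P_a)$ for all $a\ge a^*$. Taking $a_1\in(a^*,a]$ close to $a^*$ proves the last assertion of the theorem.

*Step 2. The mixing condition.* It suffices to treat $\gamma=2$. Choose disjoint cubes $A_j\subset[1/3,2/3]^d$ of volume $v_j=2^{-dj}$, $j\ge3$. For an integer $M\ge1$, put $k_j=M/v_j$. Let $P(D_0=k_j)=v_j^2/k_j$, and $D_0=1$ otherwise. Then (11) gives $\alpha(k)=O(k^{-2})$. The free indices have density at least $1/2$, and $\pi_j:=P(D_{\varsigma(i)}=k_j)\le v_j^2$.

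Given the durations, draw the $X_i$ independently. If $D_{\varsigma(i)}=k_j$, let $X_i$ be uniform on $A_j$. If $D_{\varsigma(i)}=1$, give it the density
$$\frac{1-\sum_j\pi_jv_j^{-1}I_{A_j}}{1-\sum_j\pi_j}\le2$$
on $[0,1]^d$. Then $X_i$ is uniform. Since $\min(\pi_j,\pi_{j'})\le v_jv_{j'}$ and $\pi_j\le v_j$, the pair densities are at most $9$.

For large $j$, choose $x\in\Omega$ and $h=c_0v_j^{1/d}$ such that $K((x-\cdot)/h)\ge K(u_0)/2$ on $A_j$, with $c_0$ depending only on $K$. Let $n=\lceil v_j^{-1/a_1}\rceil$, where $0<a_1<\min(a,1/3)$. Then $k_j=o(n)$ and $nv_j^2/k_j\to\infty$.

Count the free $s\in[1,n/2]$ with $D_s=k_j$. This count differs from its compensator by a martingale of variance at most $nv_j^2/k_j$. So it exceeds $nv_j^2/(5k_j)$ with probability tending to one.

The numerator of $F_{n,h}(1/2|x)-1/2$ is
$$\sum_sc_s(\tfrac12-e_s),\qquad c_s=\sum_{1\le i\le n,\ \varsigma(i)=s}K\Big(\frac{x-X_i}h\Big).$$
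The $c_s$ are independent of the coins, and $\sum c_s^2\ge cMnv$ with probability tending to one. By the Paley–Zygmund inequality, the numerator is at least $c\sqrt{Mnv}$ in absolute value with probability at least $1/12-o(1)$. By Markov's inequality, the denominator exceeds $24\|K\|_1nv$ in absolute value with probability at most $1/24$. Hence
$$\liminf_jP\big(\sqrt{nv}\,|F_{n,h}(\tfrac12|x)-\tfrac12|\ge c\sqrt M\big)\ge\tfrac1{24},$$
with $c$ independent of $M$. For iid data, (1) gives the limit law $N(0,\|K\|_2^2/4)$. Thus $(\mathrm P_a)$ fails for large $M$. □

*Proof of Theorem 4* We repeat the proof of Proposition 1 for
$$\sum_iw_iI_R(Z_i)-\sum_i\mu(R),$$
keeping its notation. In the epoch $(n,2n]$ we have $\Lambda=n^{1-\kappa-6\beta}$. We consider sets $R$ for which all sides of $A$ are at most $ch$, where $v\le n^{-1/3}$. Passing to grid sets replaces $v$ by at most $c(v+1/n)$, so within the epoch we may assume $v\ge1/n$.

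*Step 1. The discarded observations.* Let $N_i(s)$ be the number of neighbors counted in the definition of $w_i$. If $w_i=0$, then $N_i(s)\ge2^{-d}\Lambda s^d$ for one of $O(\ln n)$ radii $s=2^j\Lambda^{-1/d}$, $j\ge0$. By (A1), $E[N_i(s)I_R(Z_i)]\le cms^d|R|$. Markov's inequality and (6) give
$$P(w_i=0,\ Z_i\in R)=\tilde O(vm/\Lambda)=\tilde O(vn^{-1/3-2\beta}).$$
Since $\sqrt{nv}\le n^{1/3}$, thinning changes the expected count over the epoch by $\tilde O(\sqrt{nv}\,n^{-2\beta})$.

Let $\hat\nu^k$ be the thinned counting measure of block $k$, centered at its mean. By (6), $bv\le cn^{-2\beta}$. Hence, by (A1),
$$\mathrm{Var}\{(\nu^k-\hat\nu^k)(R)\}\le bP(w_i=0,\ Z_i\in R)+cb^2v^2=\tilde O(bvn^{-2\beta}).\tag{12}$$

*Step 2. The retained observations.* Among $m$ consecutive indices, at most $1+\Lambda s^d$ retained covariates lie in both $U$ and a given cube of side $s$. To see this, apply the thinning rule to the last of them.

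A block has at most $b$ observations. So, over a partition into boxes whose longest covariate side is $s$, the squared retained counts sum to at most $b\lceil b/m\rceil(1+\Lambda s^d)$. Centering increases this bound by at most a factor $4$. Lemma 6 therefore applies with
$$\omega=c\,b\,m^{-1/2}(1+\Lambda s^d)^{1/2},$$
where $s$ is the longest covariate side of the box. The mixing coefficient is at most $\alpha(m)$, because $w_i$ looks back only $m$ steps and $q=2m$. For our sets,
$$\omega\le c(n^{\kappa/2+2\beta}+\sqrt{nv}\,n^{-\beta}).$$

This quantity replaces $b$ in (8), where the Gaussian measures $\hat\Gamma^k$ now have the covariance of $\hat\nu^k$. It also bounds the contribution of an incomplete period, up to a constant, and serves as the weight for the gaps. The retained count in a gap has variance at most $c(qv+q^2v^2)\le cqv$, as before.

*Step 3. Conclusion.* Draw $\Gamma^k$ so that the pairs $(\hat\Gamma^k,\Gamma^k)$ are independent and Gaussian, with the covariance of $(\hat\nu^k,\nu^k)$. By (12), their partial sums are likely to differ by $\tilde O(\sqrt{nv}\,n^{-\beta})$. Step 4 of Proposition 1 applies to $\Gamma^k$ unchanged.

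The restriction $v\le n^{-1/3}$ also holds in all earlier epochs. Summing over epochs gives, almost surely,
$$\sum_{i\le n}w_iI_R(Z_i)-n\mu(R)-W_n(R)=\tilde O\big(n^{\kappa/2+2\beta}+\sqrt{nv}\,(n^{-\beta}+v^\theta)\big).$$
By (6), $n^{\kappa/2+2\beta}\le\sqrt{nv}\,n^{-\beta}$ for $v\ge n^{-a}$, and $\beta\le(1-a)/4$. The proofs of (1), (4) and Corollary 1 now apply to the thinned estimators. For (2) and (5), apply Theorems 1 and 2 to the iid sample with a sufficiently large mixing exponent, and use the same white noise. □

## Appendix

The first three lemmas are known. Lemma 1 rests on Grothendieck's inequality. Lemma 3 follows from a union bound on a $1/n$-net and Dudley's chaining inside its balls.

**Lemma 1** (Dehling and Philipp 1982, Lemma 2.2) *If $\eta,\eta'$ take values in the unit ball of a separable Hilbert space, then*
$$|E\langle\eta,\eta'\rangle-\langle E\eta,E\eta'\rangle|\le10\,\alpha(\sigma(\eta),\sigma(\eta')).$$
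*Consequently, $E\|E(\eta|\mathcal A)-E\eta\|\le10\,\alpha(\mathcal A,\sigma(\eta))$ for every σ-field $\mathcal A$.*

**Lemma 2** (Tropp 2012, Theorem 1.4) *Let $M_k$ be independent centered symmetric $N\times N$ matrices with operator norms $\|M_k\|\le1$ and $\|\sum EM_k^2\|\le s^2$. Then, for $y>0$,*
$$P\Big(\Big\|\sum M_k\Big\|\ge y\Big)\le2N\exp\Big\{-\frac{y^2}{2s^2+2y/3}\Big\}.$$

**Lemma 3** (see Ledoux and Talagrand 1991, Chap. 11) *Let $S$ be a separable centered Gaussian process with $L^2$-metric $\varrho$, and let $n\ge2$. Suppose its $\epsilon$-covering numbers are at most $(n/\epsilon)^{c_1}$ for $0<\epsilon\le1$. With probability at least $1-n^{-2}$,*
$$|S(u)-S(u')|\le c_2\sqrt{\ln n}\,\{\varrho(u,u')+1/n\}\quad\text{for all }u,u',$$
*where $c_2$ depends only on $c_1$.*

Smoothing before coupling goes back to Berkes and Philipp (1979). In the next lemma, Lemma 1 makes its cost independent of the dimension.

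**Lemma 4** *Let $\Xi$ be a random vector, and let $\eta_1,\dots,\eta_r$ take finitely many values in the Euclidean unit ball of $\mathbb R^N$. Put $\mathcal A_k=\sigma(\Xi,\eta_1,\dots,\eta_k)$ and suppose $\alpha(\mathcal A_{k-1},\sigma(\eta_k))\le\alpha$ for all $k$. One can construct independent copies $\eta_k^*$ of the $\eta_k$, jointly independent of $\Xi$, and standard normal vectors $\mathcal N,\mathcal N^*$, such that*
$$P\Big(\sum\eta_k+\mathcal N\ne\sum\eta_k^*+\mathcal N^*\Big)\le9r\alpha.$$

*Proof* The density of $N(y,I)$ with respect to $N(0,I)$ is $\varphi_y(z)=\exp(\langle y,z\rangle-|y|^2/2)$. For $|y|\le1$, its norm in $L^2(N(0,I))$ is at most $\sqrt e$.

For the moment take $\mathcal N$ and the $\eta_k^*$ independent of everything else. Replacing $\eta_k$ by $\eta_k^*$ in $(\Xi,\eta_1,\dots,\eta_{k-1},\eta_k+\mathcal N)$ changes the law in total variation by
$$\tfrac12E\big\|E(\varphi_{\eta_k}|\mathcal A_{k-1})-E\varphi_{\eta_k}\big\|_{L^1}\le5\sqrt e\,\alpha\le9\alpha,$$
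by Lemma 1 in $L^2$. Add $\sum_{j<k}\eta_j+\sum_{j>k}\eta_j^*$ to the last entry and telescope over $k$. The laws of $(\Xi,\sum\eta_k+\mathcal N)$ and $(\Xi,\sum\eta_k^*+\mathcal N)$ are then within $9r\alpha$.

Couple these laws maximally given $\Xi$. Finally, draw the summands of the second sum from their conditional law given that sum. □

The next proof follows the martingale embedding method of Eldan et al. (2020). We use an operator norm estimate in place of their Hilbert–Schmidt estimate.

**Lemma 5** *Let $\eta_1,\dots,\eta_r$ be independent and centered, with finitely many values in the unit ball of $\mathbb R^N$. Let $L\ge\max(2,\ln r,\ln N)$. Then $\sum\eta_k$ can be coupled with a centered Gaussian vector $\Gamma$ of the same covariance so that*
$$P\Big(\Big\|\sum\eta_k-\Gamma\Big\|_\infty>cL^{5/2}\Big)\le ce^{-L},$$
*where $c$ is an absolute constant.*

*Proof* *Step 1. A matrix estimate.* Let $\Pi_1,\dots,\Pi_r$ be independent random orthogonal projections. Put $A=\sum\Pi_k$, $\bar A=EA$ and $\lambda=8L^{3/2}$. We claim that
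$$P(\|A^{1/2}-\bar A^{1/2}\|>4\lambda)\le2e^{-3L}.\tag{13}$$

Set
$$Q=(\bar A+\lambda^2I)^{1/2},\qquad M_k=\int_0^\infty e^{-sQ}\Pi_ke^{-sQ}\,ds,\qquad M=\sum_k(M_k-EM_k).$$
Then $QM+MQ=A-\bar A$ and $0\preceq M_k\preceq I$. For a unit vector $u$, Minkowski's inequality gives
$$\Big(\sum_kE|M_ku|^2\Big)^{1/2}\le\int_0^\infty|\bar A^{1/2}e^{-sQ}u|\,ds\le\int_0^\infty\min(\sqrt r,1/s)\,e^{-s}ds\le2L.$$
The middle inequality uses $\|\bar A\|\le r$ and $\sqrt{y^2+\lambda^2}\ge y/2+1$. By Lemma 2, $\|M\|\le\lambda$ with probability at least $1-2e^{-3L}$.

On this event $Q+M\succeq0$ and
$$(Q+M)^2=A+\lambda^2I+M^2.$$
For positive semidefinite matrices, $\|S^{1/2}-S'^{1/2}\|\le\|S-S'\|^{1/2}$ (Bhatia 1997, Theorem X.1.1). Hence $\|Q+M-A^{1/2}\|\le\sqrt2\lambda$ and $\|Q-\bar A^{1/2}\|\le\lambda$, which proves (13).

*Step 2. Embedding.* The centered laws on a finite set form a polytope whose extreme points have affinely independent supports. Thus the law of $\eta_k$ is a mixture of centered laws on the vertices of simplices.

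Choose a simplex with the mixture probabilities, and run Brownian motion from $0$ in its affine hull. On hitting a proper face, continue within that face, until a vertex is reached. A law on the vertices is determined by its mean, so this bounded martingale ends with the law of $\eta_k$. Its quadratic variation is $\int\Pi_k(t)\,dt$, where $\Pi_k(t)$ is an orthogonal projection that is nonzero exactly until absorption.

The martingale stays in the unit ball, so the expected remaining time to absorption is always at most one. Iterating Markov's inequality gives $P(\Pi_k(t)\ne0)\le2\cdot2^{-t/2}$.

Run these martingales independently, and put $A_t=\sum_k\Pi_k(t)$ and $\bar A_t=EA_t$. By martingale representation, their terminal sum is $\int_0^\infty A_t^{1/2}d\mathbb B_t$ for a Brownian motion $\mathbb B$. The vector $\Gamma=\int_0^\infty\bar A_t^{1/2}d\mathbb B_t$ is Gaussian with the same covariance.

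*Step 3. The error.* Each coordinate of the difference is the limit of a continuous martingale with quadratic variation at most
$$J=\int_0^\infty\|A_t^{1/2}-\bar A_t^{1/2}\|^2dt.$$
The integrand is at most $r$ and has mean at most $4r2^{-t/2}$. Splitting the integral at $10L$ and using (13), we obtain
$$E(J-160L\lambda^2)^+\le20Lre^{-3L}+cr2^{-5L}\le ce^{-L}.$$
So $J\le J_0:=160L\lambda^2+1$ outside an event of probability $ce^{-L}$.

By the exponential martingale inequality, the probability that $J\le J_0$ and a given coordinate exceeds $2\sqrt{LJ_0}$ in absolute value is at most $2e^{-2L}$. A union bound over the $N$ coordinates completes the proof. □

**Lemma 6** *Let $\nu^1,\dots,\nu^r$ be centered random signed measures on $\{1,\dots,M\}^{d'}$, each with finitely many values. Here $M$ is a power of two and $r,M\le n^2$. Let $\Xi$ be a random vector, and suppose that*
$$\alpha(\sigma(\Xi,\nu^1,\dots,\nu^{k-1}),\sigma(\nu^k))\le\alpha\quad\text{for all }k.$$
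*Let $\omega$ be a positive function on boxes, nondecreasing under inclusion, with $\sum_Q\nu^k(Q)^2/\omega(Q)^2\le1$ for each partition into translates $Q$ of one dyadic box.*

*Then there are independent centered Gaussian measures $\Gamma^k$ with the covariances of the $\nu^k$, jointly independent of $\Xi$, such that with probability at least $1-9r\alpha-c/n$,*
$$\Big|\sum_{k\le j}(\nu^k-\Gamma^k)(R)\Big|\le c\,\omega(R)(\ln n)^c$$
*for all $j\le r$ and all boxes $R$. The constants depend only on $d'$.*

*Proof* Let $\eta_k$ have coordinates $I(k\in S)\nu^k(Q)/\omega(Q)$, where $S$ runs over dyadic intervals of block indices and $Q$ over dyadic boxes. Its dimension is at most $n^c$, and $|\eta_k|^2\le c(\ln n)^{d'+1}$.

After rescaling, apply Lemma 4 and then Lemma 5. With the stated probability, $\sum\eta_k$ is within $c(\ln n)^c$ in sup norm of a Gaussian vector independent of $\Xi$. That vector has the law of $(\sum_{k\in S}\Gamma^k(Q)/\omega(Q))_{S,Q}$, so its singleton coordinates define the $\Gamma^k$.

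Every set $[1,j]\times R$ is a disjoint union of $O((\ln n)^{d'+1})$ sets $S\times Q$, and each has $\omega(Q)\le\omega(R)$. □

**Lemma 7** *If $\alpha(k)=O(k^{-\gamma})$ with $\gamma>2$, then $\sup_{t\le\tau}|G_n(t)-G(t)|=\tilde O(n^{-1/2})$ a.s.*

*Proof* Split each epoch $(n,2n]$ into blocks of length $\lceil\sqrt n\rceil$ and a shorter remainder. Apply Lemma 6 to the counts of $(\lceil nH(Y_i)\rceil,\delta_i)$, separately for the odd and the even blocks. Here $r\alpha=O(n^{(1-\gamma)/2})$ and $\omega=O(\sqrt n)$. The Gaussian sums have variance $O(n)$, since $\sum\alpha(k)<\infty$. Hence the two empirical subdistribution functions of $(Y_i,\delta_i)$ have uniform error $\tilde O(n^{-1/2})$ a.s.

As $H$ is continuous, $(n-i+1)/n=1-H(Y_{(i)})+\tilde O(n^{-1/2})$, however ties are ordered. Taking logarithms and integrating by parts, we obtain, uniformly in $t\le\tau$,
$$\begin{aligned}-\ln(1-G_n(t))&=\frac1n\sum_{Y_i\le t}\frac{1-\delta_i}{1-H(Y_i)}+\tilde O(n^{-1/2})\\&=\int_0^t\frac{(1-F)\,dG}{1-H}+\tilde O(n^{-1/2}).\end{aligned}$$
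The last integral equals $-\ln(1-G(t))$. □
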